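\documentclass[orivec]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{observation}{Observation}{\itshape}{\rmfamily}

\newcommand{\eps}{\varepsilon}
\newcommand{\tok}{\mathord{\,\wr\,}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\cov}{\mathit{cov}}

\title{Constructing an Incremental BPE Tokenizer\\ with Constant Amortized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An incremental tokenizer for byte pair encoding (BPE) reports, after each input symbol, the last token of the text read so far. This determines the tokenization of every prefix. With polynomial preprocessing the best known time is $\Oh(\log t)$ per symbol, where $t$ is the maximum token length. We give a deterministic word RAM algorithm whose amortized time per symbol is an absolute constant. It works for every dictionary, proper or not, after preprocessing polynomial in the size of the dictionary written out. The construction rests on a linear order in which a wrong guess about a token reveals on which side the correct token lies. We also show that amortization is necessary when alphabets may be large. For a family of dictionaries over alphabets of size quasi-polynomial in $t$, every deterministic algorithm with words of at most $\log^5 t$ bits needs $\Omega(\log t/\log\log t)$ memory accesses on some symbol, regardless of preprocessing.
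\end{abstract}

\section{Introduction}\label{sec:introduction}

Most large language models read text through byte pair encoding (BPE)~\cite{sennrich}, which joins adjacent tokens as directed by a ranked dictionary of rules. The text often arrives a little at a time, and its tokenization can change substantially as it grows.

For example, take the rules $d\tok e$, $c\tok d$, $b\tok c$ and $a\tok b$, in order of decreasing priority. The prefixes of $abcde$ are tokenized as
\[
a,\qquad ab,\qquad a\tok bc,\qquad ab\tok cd,\qquad a\tok bc\tok de,
\]
so no token survives from one prefix to the next. Nevertheless the five \emph{last} tokens $a$, $ab$, $bc$, $cd$ and $de$ describe all five tokenizations, since removing the last token leaves the tokenization of a shorter prefix~\cite{formalizing}. \emph{Incremental tokenization} is the problem of reporting each last token before the next symbol is read. The answer may depend on text far to the left. With the priorities reversed, $abcde$ ends in the token $e$, whereas $bcde$ ends in $de$.

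Berglund, Martens and van der Merwe~\cite{dfa} constructed a small automaton for the correct tokenizations of a proper dictionary, and derived a subsequential transducer from it. For a fixed dictionary this gives tokenization in constant time per symbol. They left the size of the transducer open, and it can be exponential, as online BPE may need $\Omega(m)$ bits of memory for $m$ rules~\cite{online}. The question that remains is whether the speed of a transducer can be had from a machine that is efficiently constructible.

Known incremental algorithms pay a factor which depends on the maximum token length $t$. Van Antwerpen and Neubeck~\cite{github} test the up to $t$ tokens that are suffixes of the text. Jiang and Gong~\cite{incremental} search these candidates in worst-case time $\Oh(\log^2 t)$. Verma and Ying~\cite{weighted} reduce this to $\Oh(\log t)$, and ask whether $o(\log t)$ is possible. The last two results apply the rules one at a time in order of priority, which does not cover all dictionaries in use~\cite{incremental}.

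We remove the dependence on the dictionary from the total running time. Sections~\ref{sec:construction}--\ref{sec:complexity} show that, after preprocessing polynomial in the size of the written-out dictionary, the first $n$ symbols of any text are tokenized incrementally in time $\Oh(n)$ on a word RAM (Theorem~\ref{thm:main}). The constant is absolute, and the dictionary and alphabet are arbitrary. The main tool concerns the guesses made by the nondeterministic transducer of~\cite{dfa}, that is, which token contains a given symbol. We order these guesses linearly, so that a guess which is right for one continuation of the text tells us, for any other continuation, whether the right guess is smaller or larger (Lemma~\ref{lem:direction}). The text preceding the guessed token is not needed for this.

Our bound is amortized, and Section~\ref{sec:hard} shows that in this generality it has to be. There are dictionaries on which every deterministic algorithm with the usual word size needs $\Omega(\log t/\log\log t)$ memory accesses for some symbol (Theorem~\ref{thm:lower}). Over unrestricted alphabets, the worst-case bound of~\cite{weighted} is thus optimal up to a factor $\Oh(\log\log t)$.

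Both results concern BPE itself, without pretokenization. The preprocessing polynomial has high degree, so the algorithm is not a practical replacement for those of~\cite{incremental,weighted}. The lower bound uses alphabets of size quasi-polynomial in $t$, and does not settle the worst case for bytes.

\section{Notation and Basic Definitions}\label{sec:notation}

We mostly use the notation of~\cite{dfa}. For a string $w=\alpha_1\cdots\alpha_n$ over an alphabet $\Sigma$, let $w(b,e]=\alpha_{b+1}\cdots\alpha_e$. The \emph{gap} $p$, for $0\le p\le n$, is the place after the first $p$ symbols, so $w(b,e]$ \emph{begins} at gap $b$ and \emph{ends} at gap $e$. A \emph{tokenization} $u_1\tok\cdots\tok u_k$ of $w$ is a sequence of nonempty strings with concatenation $w$. Its \emph{boundaries} are the gaps at which its tokens begin or end. We write $[n]$ for $\{1,\ldots,n\}$, compare tuples lexicographically, and take logarithms to base two.

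\begin{definition}
A \emph{dictionary} over $\Sigma$ is a list $D=[u_1\tok v_1,\ldots,u_m\tok v_m]$ of \emph{rules}, with $u_i,v_i\in\Sigma^+$. Its set of \emph{tokens} is $\Gamma=\Sigma\cup\{u_1v_1,\ldots,u_mv_m\}$, its \emph{size} is $N=|\Sigma|+\sum_i|u_iv_i|$, and $t$ is the greatest length of a token. We assume $N\ge 2$.

The dictionary is \emph{proper} if every operand longer than one symbol is produced by an earlier rule. It is \emph{ordered} if every rule producing a token precedes every rule which has that token as an operand.
\end{definition}

The \emph{run} on a string starts from its single symbols and repeatedly \emph{merges} two adjacent tokens which form a rule. There are two common ways to choose the merges. In the \emph{SentencePiece semantics}~\cite{formalizing}, each step applies the first applicable rule of $D$ at its leftmost occurrence, until no rule applies. In the \emph{rule-by-rule semantics}~\cite[Algorithm~1]{dfa}, the rules are visited once, in order, and each is applied at its leftmost occurrence for as long as possible. For ordered dictionaries the two agree, because a merge can then only enable later rules. Our results hold for either one. We fix a semantics and a dictionary, which need not be proper or ordered, and write $\T(w)$ for the tokenization in which the run on $w$ ends.

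\begin{definition}
An \emph{incremental tokenizer} reads a string $w$ one symbol at a time. After reading the $i$th symbol, and before reading the next, it outputs the last token of $\T(w(0,i])$.
\end{definition}

Upper bounds refer to the word RAM with words of $\Theta(\log N)$ bits. Symbols and tokens are represented by their numbers.

It is convenient to think of merges as happening at definite times. Every token in a run carries a \emph{merge tree}, which records the rules and gaps of the merges that built it.

\begin{lemma}\label{lem:times}
Each pair $u,v$ of adjacent merge trees can be given a value $\tm(u,v)$, in a linear order with greatest element $\infty$, such that the following hold.
\begin{enumerate}
\item A run always merges the adjacent pair of least time, and ends when all pairs have time $\infty$.
\item The times of the merges in a run are strictly increasing.
\item A finite time determines the rule and the gap of the merge.
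\item Shifting all gaps by the same amount preserves the order of times.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the gap between $u$ and $v$. For the rule-by-rule semantics let $\tm(u,v)=(i,p)$, where $i$ is the least index of a rule $u\tok v$ that exceeds the indices of all rules in the two trees. The time is $\infty$ if there is no such rule. All four claims are immediate.

For the SentencePiece semantics the time is $\infty$ if $u\tok v$ is not a rule. Otherwise call $\kappa=(i,p)$ the \emph{key} of the pair, where $i$ is the least index of $u\tok v$. The run always merges the pair of least key. Let $M(z)$ be the greatest key in the tree $z$, or $-\infty$ for a single symbol. With $z$ denoting the one of $u$ and $v$ for which $M$ is larger, define
\[
\tm(u,v)=\begin{cases}
(\kappa,0,\kappa) & \text{if } \kappa>M(z),\\
(M(z),|z|,\kappa) & \text{otherwise.}
\end{cases}
\]
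Claims 3 and 4 are clear. Note that keys at different gaps are different.

For claim 1, consider a moment of a run. Before the first merge all finite times have the form $(\kappa,0,\kappa)$. Later, let $H$ be the greatest key merged so far, and $z$ the current token containing that merge. Every pair with key below $H$ involves $z$. Indeed, this holds directly after the merge with key $H$, and each later merge has had a key below $H$, so it has only enlarged $z$. A pair with key $\kappa<H$ therefore has time $(H,|z|,\kappa)$, and a pair with key $\kappa>H$ has time $(\kappa,0,\kappa)$. Thus times and keys order the current pairs in the same way.

For claim 2, the first component of $\tm(u,v)$ is $M(uv)$ and the second is less than $|uv|$. A finite time of a pair involving $uv$ has first component at least $M(uv)$, and in case of equality its second component is $|uv|$. Hence the pairs created by a merge have greater times than the merge itself. By claims 1 and 3, so do all other remaining pairs. \qed
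\end{proof}

When we compare a run on $w$ with a run on a substring of $w$, we number gaps as in $w$. The next lemma is a timed form of the familiar fact that a tokenization can be cut at any boundary~\cite{formalizing,ripple}.

\begin{lemma}\label{lem:split}
Let $r$ be a time, possibly $\infty$, and suppose that the run on $w$ has no merge at gap $p$ before time $r$. Then its merges before time $r$ are exactly the merges before time $r$ in the runs on $w(0,p]$ and $w(p,|w|]$. In particular, if $p$ is a boundary of $\T(w)$, then $\T(w)=\T(w(0,p])\tok\T(w(p,|w|])$.
\end{lemma}

\begin{proof}
Each merge before time $r$ is the pair of least time on its own side of $p$, so by induction it is the next merge of the run on that side. After these merges no pair on either side has a time below $r$. \qed
\end{proof}

Applying Lemma~\ref{lem:split} at both ends of a token shows that its merge tree is always the one built by the run on that token alone. The time of a pair therefore depends only on the two strings and the gap between them.

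\begin{definition}\label{def:order}
A \emph{pointed token} is a token $z$ with $\T(z)=z$ in which one symbol is marked. For $1\le c\le|w|$, the \emph{cover} $\cov(w,c)$ is the token of $\T(w)$ containing the $c$th symbol, with that symbol marked.

The \emph{signature} $\sig(z)$ is the set of times of those merges in the tree of $z$ whose product contains the marked symbol. To compare two pointed tokens, place them with their marked symbols at the same position. We write $z\prec z'$ if the least time which lies in exactly one of the two signatures lies in $\sig(z')$.
\end{definition}

This is a lexicographic order on signatures, and by Lemma~\ref{lem:times}(4) it does not depend on the position chosen. The greatest time in $\sig(z)$ determines $z$, by Lemma~\ref{lem:times}(3), and an empty signature belongs to a single symbol. Hence $\prec$ linearly orders the pointed tokens which mark a given symbol of $\Sigma$.

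\begin{example}\label{ex:direction}
Let $D=[d\tok e,c\tok d,b\tok c,a\tok b]$ and mark the symbol $c$. The token $cd$ is built earlier than $bc$, so $c\prec bc\prec cd$. In $abcd$ the cover is $cd$. Suppose that $e$ arrives, and we assume that the gap at which $cd$ begins is still a boundary. Tokenizing from there gives $\T(cde)=c\tok de$, with cover $c$. This is wrong, since $\T(abcde)=a\tok bc\tok de$ has cover $bc$. However, the wrong answer $c$ and the right answer $bc$ lie on the same side of $cd$.
\end{example}

\section{Construction Procedure}\label{sec:construction}

We now describe the tokenizer. It keeps a recent piece of the text, called the window, which has a description of $\Oh(\log N)$ bits. Once any boundary of the current tokenization inside the window is known, the last token can be looked up in a table. The work lies in finding such a boundary.

Let $F$ be the set of all substrings of tokens in $\Gamma$, including $\eps$, so that $|F|\le N^2+1$. The input $w$ is divided from left to right into \emph{phrases} $P_1,P_2,\ldots$, each being the longest prefix of the remaining input that belongs to $F$. Let $P_h$ end at gap $p_h$, with $p_0=0$. The $h$th \emph{zone} is the set of gaps $Z_h=\{p_{h-1}+1,\ldots,p_h\}$. For $i>p_{h-1}$ put
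\[
z_h(i)=\cov\bigl(w(0,i],\,p_{h-1}+1\bigr),
\]
the token which contains the first symbol of $P_h$ when the text is cut off at gap $i$.

\begin{observation}\label{obs:zones}
For $h\ge2$, the token $z_h(i)$ begins in $Z_{h-1}$ and ends in $Z_h$. Otherwise it would contain a whole phrase together with the following symbol, contradicting the maximality of that phrase.
\end{observation}

Suppose that $k$ phrases are complete and the prefix $y$ of $P_{k+1}$ has been read. The \emph{window} is the tuple $(P_{k-2},P_{k-1},P_k,y)\in F^4$, with missing phrases taken to be empty. Gaps are stored relative to the phrases of the window. The tokens $z_{k-1}(i)$ and $z_k(i)$ lie inside the window, and are stored as pairs of gaps.

\paragraph{Batches.}
Arrange $F$ in a trie and decompose it into heavy paths~\cite{heavy}, by joining each inner node to a child with a largest subtree. A path from the root meets at most $1+\log|F|$ heavy paths, and enters each at its top. Cut each heavy path, from the top, into \emph{batches} of $1,2,4,\ldots$ nodes, where the last batch may be incomplete. A batch serves as a prediction of how the current phrase will continue. Let
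\[
\beta=\bigl\lceil(1+\log|F|)(1+\log(t+1))\bigr\rceil=\Oh(\log^2N)
\qquad\text{and}\qquad g=\lceil\beta^{1/4}\rceil .
\]

\begin{observation}\label{obs:batches}
A path of $\ell$ nodes from the root meets at most $\min(\beta,\ell)$ batches, enters each at its first node, and these batches have at most $2\ell$ nodes in total.
\end{observation}

\paragraph{Classes.}
When a phrase $P_h$ with $h\ge2$ is complete, sort the tokens $z_h(e)$, $e\in Z_h$, by $\prec$, keeping repetitions. The entries number $\beta,2\beta,\ldots$ are the \emph{samples} of the zone. The distinct samples divide the linear order into \emph{classes}. Each sample forms a class by itself. The intervals between consecutive samples, before the first and after the last are the \emph{open} classes. If there is no sample, the whole order is one open class. A class is described by the at most two samples that \emph{bound} it.

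The \emph{members} of a class $C$ are the gaps $e\in Z_h$ with $z_h(e)\in C$. An open class contains no sampled entry, so it has fewer than $\beta$ members. The \emph{index} of a gap is its number, from left to right, among the members of its class.

\paragraph{Lists.}
When a phrase $P_k$ with $k\ge3$ is complete, we also connect its zone with the preceding one. Let $C$ be an open class of zone $k-1$, and $C'$ an open class of zone $k$. The list $L(C,C')$ consists of the distinct tokens $z_k(e)$, $e\in Z_k$, which begin at a member of $C$ and end at a member of $C'$, sorted by $\prec$. The \emph{code} of an entry is the pair of the indices of these two gaps. It has only $\Oh(\log\beta)$ bits.

We will see that a list has fewer than $\beta\le g^4$ entries. Each nonempty list is stored in the leaves of a search tree of height four and degree at most $g$. An inner node holds the code of the first entry below each of its children. These codes take $\Oh(g\log\beta)=\Oh(\log N)$ bits together, and are packed into one word.

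\paragraph{Tables.}
Let $z$ be a pointed token which begins at gap $b$ and marks the $c$th symbol of a string $w'$. The \emph{apparent side} of $w'$ with respect to $z$ is the relation, $\prec$, $=$ or $\succ$, in which $\cov(w'(b,|w'|],\,c-b)$ stands to $z$. This is the comparison made in Example~\ref{ex:direction}, and it does not involve the text before gap $b$. We say that $w'$ \emph{appears to lie in} a class if its apparent sides with respect to the bounding samples are the relations in which the elements of that class stand to them. Besides the trie, the tokenizer uses four tables.

\begin{itemize}
\item \textsc{Rank} takes $P_{h-1}$, $P_h$ and a pointed token which begins in $Z_{h-1}$, ends in $Z_h$ and marks the first symbol of $P_h$. It returns its rank under $\prec$ among all such tokens, a number at most $|P_{h-1}||P_h|$.
\item \textsc{Select} takes $P_{k-2},P_{k-1},P_k$, a batch $Y$, and a class $C$ of zone $k-1$ or $k$. It returns the list of those $y'\in Y$ for which $w(0,p_k]\,y'$ appears to lie in $C$.
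\item \textsc{Child} takes the window, open classes $C$ and $C'$ of zones $k-1$ and $k$, and a packed word of codes. It decodes them, treating as the members of a class those gaps $e$ of its zone for which $w(0,e]$ appears to lie in it. It returns the number of the last decoded token with respect to which the current text has apparent side $=$ or $\succ$.
\item \textsc{Last} takes the window, ending at gap $i$, and a gap $e<i$ in it. It returns the last token of $\T(w(e,i])$.
\end{itemize}

All samples and list entries lie inside the window, so each of these values depends only on the stated arguments. Entries for meaningless arguments are arbitrary. Algorithm~\ref{alg:main} puts the parts together, starting from $k=0$ and $y=\eps$. The phrases are omitted from the arguments of the tables.

\begin{algorithm}[htb]
\caption{Processing one symbol}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} the $i$th symbol $\alpha$
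\If{$y\alpha\notin F$}
  \State let $k=k+1$, $P_k=y$ and $y=\eps$
  \State build the classes of zone $k$ if $k\ge2$, and the lists $L(C,C')$ if $k\ge3$ \label{line:prepare}
\EndIf
\State let $y=y\alpha$
\If{$k\le2$}
  \State let $e=0$
\Else
  \If{$y$ is the first node of a batch $Y$}
    \For{$h\in\{k-1,k\}$ and each class $C$ of zone $h$} \label{line:batch}
      \State set $\mathit{class}_h[|y'|]=C$ for each $y'\in\textsc{Select}(Y,C)$
    \EndFor
  \EndIf
  \State let $C=\mathit{class}_{k-1}[|y|]$ and $C'=\mathit{class}_k[|y|]$ \label{line:classes}
  \If{$C$ or $C'$ is a sample}
    \State let $e$ be the gap at which that sample ends
  \Else
    \State descend the search tree of $L(C,C')$ using \textsc{Child}
    \State let $e$ be the gap at which the entry reached ends
  \EndIf
\EndIf
\State \textbf{Output:} $\textsc{Last}(e)$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The reason for using two zones is as follows. The class $C'$ alone leaves fewer than $\beta$ candidates for $z_k(i)$, but each may take $\Theta(\log t)$ bits to describe, and a binary search among them would cost $\Theta(\log\log N)$ steps. The class $C$ restricts the other end of the token. This makes the descriptions short enough for $g$ comparisons to be done in one lookup.
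\end{remark}

\section{Proof of Correctness}\label{sec:correctness}

We first show that the behavior seen in Example~\ref{ex:direction} is general. If a token is the cover for some continuation of the text, then the apparent side of every continuation is its true side.

\begin{lemma}\label{lem:direction}
Let $w$ and $w'$ be strings of length at least $c$ which agree on their first $c$ symbols, and let $z=\cov(w,c)$ begin at gap $b$. Then
\[
z'=\cov(w',c)\qquad\text{and}\qquad z''=\cov\bigl(w'(b,|w'|],\,c-b\bigr)
\]
stand in the same relation, $\prec$, $=$ or $\succ$, to $z$.
\end{lemma}

\begin{proof}
If $b$ is a boundary of $\T(w')$, then $z'=z''$ by Lemma~\ref{lem:split}. So assume that the run on $w'$ merges at gap $b$, at time $r$. By Lemma~\ref{lem:split}, the signatures of $z'$ and $z''$ agree below $r$. It suffices to show that the signatures of $z$ and $z'$ differ below $r$, since the same time then decides both comparisons in the same way.

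Call a merge \emph{left} if its product begins at a gap less than $c$. Consider the runs on $w$ and on $w'$, and let $r'$ be the least time of a left merge which occurs in exactly one of them. The merge at gap $b$ is left, and it does not occur in the run on $w$. Hence $r'$ exists and $r'\le r$.

Stop both runs after their merges of time less than $r'$. They have performed the same left merges, so they have the same tokens beginning at gaps less than $c$. Let $p$ be the gap of the merge at time $r'$, and suppose that $p<c$. Then both operands are among these common tokens, so the pair is present in both runs, with time $r'$. Neither run has a pair of smaller time, and so both merge it next. This contradicts the choice of $r'$.

Hence $p\ge c$, and the product of the merge contains the $c$th symbol. Thus $r'$ lies in exactly one of $\sig(z)$ and $\sig(z')$. Finally $p\ge c>b$ gives $r'\ne r$, so $r'<r$. \qed
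\end{proof}

\begin{remark}
That a tokenization can be verified locally is known from~\cite{github,dfa,vieira}. What Lemma~\ref{lem:direction} adds is the direction in which to look when a guess fails. The closest earlier device is the depth-first numbering of Jiang and Gong~\cite{incremental}, which orders tokens by how they grow leftwards from the end of a prefix. In Definition~\ref{def:order} a token may grow in both directions, which is what makes covers for different prefixes comparable.
\end{remark}

Samples and list entries are covers in prefixes of the input, so the lemma applies to them. It follows that the tables can recover a good deal about the input from the samples alone.

\begin{corollary}\label{cor:classes}
Let $C$ be a class of zone $h$, and let $w'$ agree with the input up to and including the first symbol of $P_h$. Then $w'$ appears to lie in $C$ if and only if $\cov(w',p_{h-1}+1)\in C$. In particular, the lists $\textsc{Select}(Y,C)$ for the classes $C$ of one zone partition $Y$, and \textsc{Child} decodes the codes of $L(C,C')$ correctly.
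\end{corollary}

Next we show that the cover for a longer text is always one that has been seen already, and that its two classes tell us where it is stored.

\begin{lemma}\label{lem:list}
Let $k\ge3$ and $i>p_{k-1}$, and let $z_k(i)$ begin at gap $b$ and end at gap $e$. Then $z_k(e)=z_k(i)$ and $z_{k-1}(b)=z_{k-1}(i)$. Consequently, if $z_{k-1}(i)$ and $z_k(i)$ lie in open classes $C$ and $C'$, then $z_k(i)$ is an entry of $L(C,C')$. Every list has fewer than $\beta$ entries.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:zones} we have $b\in Z_{k-1}$ and $e\in Z_k$. Both are boundaries of $\T(w(0,i])$, so by Lemma~\ref{lem:split} the tokenizations of $w(0,b]$ and $w(0,e]$ are prefixes of it. The former includes the first symbol of $P_{k-1}$ and the latter that of $P_k$, which gives the two equalities. Thus $b$ is a member of $C$ and $e$ is a member of $C'$.

By the first equality, an entry of a list which ends at gap $e$ is equal to $z_k(e)$. The entries of $L(C,C')$ therefore end at distinct members of $C'$, of which there are fewer than $\beta$. \qed
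\end{proof}

\begin{theorem}\label{thm:correct}
For every dictionary and either semantics, Algorithm~\ref{alg:main} is an incremental tokenizer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split} it suffices to show that the gap $e$ lies in the window, is less than $i$, and is a boundary of $\T(w(0,i])$. For $k\le2$ the window is the entire text, and $e=0$ will do.

Let $k\ge3$. The algorithm entered the batch containing $y$ at its first node, during the current phrase. By Corollary~\ref{cor:classes}, the classes on line~\ref{line:classes} therefore satisfy $z_{k-1}(i)\in C$ and $z_k(i)\in C'$. If one of them is a sample, that sample is a token of $\T(w(0,i])$, and it ends at a boundary in $Z_{k-1}\cup Z_k$.

Otherwise $z_k(i)$ is an entry of $L(C,C')$, by Lemma~\ref{lem:list}. By Lemma~\ref{lem:direction} and Corollary~\ref{cor:classes}, \textsc{Child} always returns the last child whose first entry is at most $z_k(i)$. The search thus reaches $z_k(i)$, which ends at a boundary in $Z_k$. \qed
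\end{proof}

\section{Complexity Bounds}\label{sec:complexity}

The algorithm does more than constant work on two occasions, namely when a phrase is completed and when a batch is entered. We begin with the first, where some care is needed to sort in linear time.

\begin{lemma}\label{lem:prepare}
Given the outputs for the gaps in $Z_k$, line~\ref{line:prepare} of Algorithm~\ref{alg:main} can be carried out in time $\Oh(|P_{k-1}|+|P_k|)$.
\end{lemma}

\begin{proof}
Compute $z_k(e)$ for $e\in Z_k$ from left to right. Let the last token of $\T(w(0,e])$ begin at gap $b$. If $b\le p_{k-1}$, this token is $z_k(e)$. Otherwise $z_k(e)=z_k(b)$, by Lemma~\ref{lem:split}.

The table \textsc{Rank} maps these tokens to numbers at most $|P_{k-1}||P_k|$, so two passes of radix sort in base $|P_{k-1}|+|P_k|$ order them. One scan in sorted order finds the samples and the class of each gap. One scan from left to right finds the indices.

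For the lists, take the distinct tokens $z_k(e)$ in sorted order, and keep those which begin and end at members of open classes. Sort them stably by this pair of classes, again by radix sort. This yields all nonempty lists, and the search tree of each is built in time proportional to its length. A pointer to the tree is written into an array of size $\Oh(t^2)$, indexed by the numbers of the two classes. The array need not be cleared between phrases, since by Lemma~\ref{lem:list} only nonempty lists of the current zone are ever requested. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $D$ be any dictionary of size $N$, under either semantics. In time polynomial in $N$ one can construct a deterministic incremental tokenizer which, on a word RAM with words of $\Theta(\log N)$ bits, processes the first $n$ symbols of every input in time $\Oh(n)$. The hidden constant does not depend on $D$ or $\Sigma$. Besides its read-only tables the tokenizer uses $\Oh(t^2)$ words.
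\end{theorem}

\begin{proof}
The trie, its transitions and its batches are computed in polynomial time. An argument of any of the four tables consists of a constant number of elements of $F$, of gaps in a window, of batch numbers and of packed words, so it has $\Oh(\log N)$ bits. Each entry is found by tokenizing polynomially many strings of length $\Oh(t)$ and comparing signatures. As in the classical tabulation method~\cite{russians}, we compute all entries in advance, in polynomial time. A lookup then takes constant time, with \textsc{Select} returning a pointer to its list.

Now consider the time spent on a nonempty prefix $y$ of the phrase $P_{k+1}$, and put $\ell=|P_{k-1}|+|P_k|$. Line~\ref{line:prepare} is executed at most once, and takes time $\Oh(\ell)$ by Lemma~\ref{lem:prepare}. Zones $k-1$ and $k$ have $\Oh(1+\ell/\beta)$ classes. For each zone the lists $\textsc{Select}(Y,C)$ partition $Y$, so the loop on line~\ref{line:batch} takes time $\Oh(1+\ell/\beta+|Y|)$. By Observation~\ref{obs:batches}, the sum of this over all batches entered while reading $y$ is $\Oh(\ell+|y|)$. Everything else takes constant time per symbol, as the search trees have height four. The total is
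\begin{equation}\label{eq:phrase}
\Oh(|P_{k-1}|+|P_k|+|y|).
\end{equation}
Summing over the phrases counts every symbol read at most three times, which gives $\Oh(n)$. The working memory consists of the array from Lemma~\ref{lem:prepare} and $\Oh(t)$ words for the last few phrases. Correctness is Theorem~\ref{thm:correct}. \qed
\end{proof}

The transducer of~\cite{dfa} is allowed to hold back its output. With the same allowance the bound holds for each individual symbol.

\begin{corollary}\label{cor:delay}
In the setting of Theorem~\ref{thm:main}, the last token of every prefix can be reported with a delay of at most $t$ symbols, using constant worst-case time per symbol and time $\Oh(t)$ after the input ends.
\end{corollary}

\begin{proof}
Phrases have length at most $t$. By~\eqref{eq:phrase} there is thus a constant $a$ such that any $j$ consecutive symbols cost at most $a(j+t)$ steps. Put arriving symbols in a queue, and run Algorithm~\ref{alg:main} for $a$ steps at each arrival. For the $i$th symbol, let $i_0\le i$ be the last arrival at which no earlier work was pending. The symbols $i_0,\ldots,i$ are finished within $i-i_0+1+t$ arrivals counted from $i_0$, that is, by arrival $i+t$. \qed
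\end{proof}

\section{Building a Hard Dictionary}\label{sec:hard}

Theorem~\ref{thm:main} gives immediate answers and Corollary~\ref{cor:delay} gives constant worst-case time. We now show that in general one cannot have both. The idea is that a single appended symbol can start a long conversation with the preceding text.

\begin{definition}
A \emph{sweep protocol} has stations $1,\ldots,B+1$ in a row, with a \emph{wire} between each two neighbors. Station $s$ holds a symbol from its own alphabet $\Sigma_s$. The protocol consists of $R$ \emph{sweeps}, each with a fixed direction. A sweep visits the wires in its direction, and one bit is sent across each wire in that direction. The bit is a function of the symbol of the sender and the bits it has received so far.
\end{definition}

\begin{lemma}\label{lem:sweep}
For every sweep protocol there are strings $W_1,\ldots,W_B$ of length $2^{R+2}-2$ and a proper, ordered dictionary such that, for all $\sigma_1\in\Sigma_1,\ldots,\sigma_{B+1}\in\Sigma_{B+1}$, the last token of
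\[
\T(\sigma_1W_1\sigma_2W_2\cdots W_B\sigma_{B+1})
\]
determines the bits received by station $B+1$. The dictionary has $2^R\le t\le2^{R+3}$, and its size is polynomial in $2^R$ and $\sum_s|\Sigma_s|$.
\end{lemma}

\begin{proof}
Take the alphabets $\Sigma_s$ to be disjoint, and let all symbols of the wires $W_s$ be new and pairwise distinct. The token containing $\sigma_s$ is the \emph{token of station} $s$. We build the dictionary for the rule-by-rule semantics, following the protocol. When sweep $k$ reaches a wire, the following will hold.
\begin{enumerate}
\item The part of the wire outside the two station tokens consists of $2^{R+3-k}-2$ tokens of length $2^{k-1}$, which we call \emph{blocks}.
\item The token of each station determines its symbol and all bits it has sent or received.
\end{enumerate}
Both hold initially. We append three groups of rules.
\begin{itemize}
\item \emph{Sending.} For each token which the sender can have at this point, and for which it sends the bit 1, add the rule merging it with the adjacent block of the wire. This is well defined by item~2.
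\item \emph{Pairing.} For any two adjacent substrings of the wire of length $2^{k-1}$, add the rule merging them. List these rules by position, starting on the side of the sender.
\item \emph{Receiving.} For each token which the receiver can now have, and each token of the wire which can now be adjacent to it, add the rule merging the two.
\end{itemize}
The number of blocks is even. If the bit is 0, all blocks are paired and the receiver absorbs a pair. If it is 1, the sender absorbs a block, the pairing leaves one block over at the far end, and the receiver absorbs that block. In both cases $2^{R+2-k}-2\ge2$ tokens of length $2^k$ remain, which is item~1 for the next sweep.

For a bit $x$, the sender has absorbed $x2^{k-1}$ symbols and the receiver $2^{k-1}+(1-x)2^{k-1}$. After $k$ sweeps a station therefore holds
\[
m_k+\sum_{j=1}^{k}x_j2^{j-1}
\]
symbols of this wire. Here $m_k$ does not depend on the input, and $x_j$ is the $j$th bit sent across the wire or its complement, according to the direction of sweep $j$. This number determines the bits, which gives item~2. After the last sweep, item~2 for station $B+1$ is the claim about the last token.

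A station token produced by the three groups holds at least $m_{k-1}+2^{k-1}$ symbols of the wire, which is more than any earlier token of that station on any input. The products of the pairing rules are longer than all earlier tokens that lie within the wire. Thus no rule produces an operand of its own or an earlier group. The dictionary is therefore ordered, and the two semantics agree. Every operand is a symbol or the product of an earlier rule, so it is also proper.

A token contains at most one station symbol and parts of at most two wires, and the last pairing rules produce tokens of length $2^R$. This gives the bounds on $t$ and on the size. \qed
\end{proof}

The conversation we use is \emph{pointer chasing}. Alice holds functions $G_1,\ldots,G_d:[B]\to[A]$ and Bob holds functions $H_1,\ldots,H_{d-1}:[A]\to[B]$. These define
\[
b_1=1,\qquad a_j=G_j(b_j),\qquad b_{j+1}=H_j(a_j),
\]
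and Bob must find $a_d$. In a \emph{round}, Bob sends $\lambda$ bits and Alice replies with $\mu$ bits. The next lemma adapts the argument of Nisan and Wigderson~\cite{rounds} to domains and messages of different sizes.

\begin{lemma}\label{lem:chase}
If $d(\lambda+\log(4B))<A/8$ and $d(\mu+\log(4A))<B/8$, then every deterministic protocol for pointer chasing needs at least $d$ rounds.
\end{lemma}

\begin{proof}
The \emph{deficiency} of a nonempty set $U$ of inputs of one player is the logarithm of the number of all inputs of that player, minus $\log|U|$. Consider one of that player's functions, $f$, with range $[M]$, and an argument $v$. A value is \emph{frequent} if $f(v)$ takes it on at least a fraction $1/(4M)$ of $U$. Call $v$ \emph{spread} if it has at least $M/8$ frequent values.

We claim that the number of arguments of $f$ which are not spread is at most the deficiency of $U$. Choose an input uniformly from $U$. The value $f(v)$ is frequent with probability at least $3/4$. If $v$ is not spread, the entropy of $f(v)$ is hence at most
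\[
1+\tfrac34\log(M/8)+\tfrac14\log M<\log M-1 .
\]
Since $\log|U|$ is at most the sum of the entropies of all function values, the claim follows.

Suppose a protocol has $d-1$ rounds. For $j=1,\ldots,d$ we find sets $X$ and $Y$ of inputs of Alice and Bob such that:
\begin{itemize}
\item the first $j-1$ rounds and the values $b_1,a_1,\ldots,b_j$ are the same throughout $X\times Y$;
\item $b_j$ is spread for $G_j$ in $X$; and
\item $X$ has deficiency at most $(j-1)(\mu+\log(4A))$, and $Y$ at most $(j-1)(\lambda+\log(4B))$.
\end{itemize}
For $j=1$ take all inputs. To pass from $j$ to $j+1$, first restrict $Y$ to Bob's most common message in round $j$. By the claim, fewer than $A/8$ arguments of $H_j$ now fail to be spread. Hence some frequent value $a_j$ of $G_j(b_j)$ is spread for $H_j$. Restrict $X$ to this value, and then to Alice's most common reply. Fewer than $B/8$ arguments of $G_{j+1}$ now fail to be spread. Hence some frequent value $b_{j+1}$ of $H_j(a_j)$ is spread for $G_{j+1}$, and we restrict $Y$ to this value. The four restrictions increase the deficiencies by at most $\lambda$, $\log(4A)$, $\mu$ and $\log(4B)$, as required.

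For $j=d$, fix an input in $Y$. Bob sees the same messages for all inputs in $X$. But $a_d=G_d(b_d)$ takes at least $A/8>1$ values on $X$, so the protocol is incorrect. \qed
\end{proof}

We state the lower bound in the cell-probe model~\cite{yao}. The memory consists of cells with addresses and contents of $\omega$ bits. Its initial contents, and the algorithm itself, may depend on $D$ in any way. Between two symbols the algorithm retains only the memory, and its cost is the number of cells it reads or writes. A word RAM spends at least as much time, up to a constant factor.

\begin{theorem}\label{thm:lower}
There is a family of proper, ordered dictionaries, with $t$ unbounded and $|\Sigma|\le N\le2^{\Oh(\log^4t)}$, for which every deterministic incremental tokenizer with cells of $\omega\le\log^5t$ bits accesses $\Omega(\log t/\log\log t)$ cells while processing some single symbol.
\end{theorem}

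\begin{proof}
Let $d$ be a large power of two, $A=d^3$ and $B=d^8$. Define a sweep protocol in which station $s\le B$ holds the symbol $(G_1(s),\ldots,G_d(s))$, and station $B+1$ holds the symbol $(H_1,\ldots,H_{d-1})$. For $j=1,\ldots,d$, the last station announces $b_j$ to all others in $\log B$ leftward sweeps. Station $b_j$ then returns $a_j$ in $\log A$ rightward sweeps, in which the stations to its left send 0 and those to its right forward what they receive. This makes $R=11d\log d$ sweeps.

Take the dictionary of Lemma~\ref{lem:sweep}. It has $\log t=\Theta(d\log d)$, so $d=\Theta(\log t/\log\log t)$. Moreover $\log N=\Oh(dA\log B)=\Oh(\log^4t)$. The input without its last symbol has length at most $B2^{R+2}$ and is known to Alice. The last symbol is known to Bob, and the last token determines $a_d$.

Suppose a tokenizer accesses at most $q\le d$ cells per symbol. We turn it into a protocol in the standard way~\cite{asymmetric}. Alice runs it on her part of the input, which writes at most $S=dB2^{R+2}$ cells. By the theorem of Fredman, Koml\'os and Szemer\'edi~\cite{fks}, up to $S$ keys with associated values, all of $\omega$ bits, can be stored in $\Oh(S)$ cells of $\Oh(\omega+\log S)$ bits, so that a fixed deterministic procedure finds the value of a key, or reports its absence, by reading $\Oh(1)$ cells. Alice stores the addresses and contents of the written cells in this manner.

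Bob now simulates the processing of the last symbol. For each access he looks up the address in Alice's structure, using one round for each of its cells that he reads. If the address is absent he uses the initial memory, which depends only on $D$. He keeps track of his own writes. In this way he learns $a_d$ in $\Oh(q)$ rounds, with
\[
\lambda=\Oh(\log S)=\Oh(d\log d)\qquad\text{and}\qquad\mu=\Oh(\omega+\log S)=\Oh(d^5\log^5d).
\]
For large $d$ both conditions of Lemma~\ref{lem:chase} hold. Hence $q=\Omega(d)$. \qed
\end{proof}

For large members of this family, words of $\Theta(\log N)$ bits are within the limit of Theorem~\ref{thm:lower}. On the same dictionaries and the same machine, the amortized time per symbol can thus be constant, while the worst-case time is necessarily unbounded. Determinizing a transducer does not escape the lower bound, as its states need not fit in a constant number of words.

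\section{Conclusions and Future Work}\label{sec:conclusion}

We have shown that every BPE dictionary can be compiled, in time polynomial in its written-out size, into a word RAM tokenizer which reports the last token of every prefix in constant amortized time. Constant worst-case time is possible with a delay of $t$ symbols. Without delay it is impossible for deterministic algorithms when the alphabet may be large.

Two questions seem most pressing. The first is the size of the tables. Ours are indexed by several substrings of tokens at once, and it would be valuable to know whether constant amortized time is possible with tables of nearly linear size. Lemma~\ref{lem:direction} itself needs no tables, and may be useful for this. The second is the worst case over a fixed alphabet. The proof of Theorem~\ref{thm:lower} relies on the last symbol carrying all of Bob's input. For bytes we know no superconstant lower bound, and no upper bound with polynomial preprocessing below the $\Oh(\log t)$ of~\cite{weighted}.

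\end{document}
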